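\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\SX}{\mathcal{S}}
\newcommand{\PX}{\mathcal{P}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short stability proof for position weighted backpressure intersection control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Position weighted backpressure (PWBP) is a decentralized signal control policy for road networks with continuum traffic dynamics and finite storage. The stability theorem of Li and Jabari states that PWBP is strongly stable, given bounded densities and fluxes and finite mean initial energy, if some policy satisfies a Lyapunov drift inequality at every possible state. Their proof derives the PWBP weights by differentiating a double-integral functional.

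This paper proves the theorem without that derivation. The roads contribute only a bounded amount to the PWBP objective and to the drift, so it is enough to follow the sum of squared source queues. The proof gives an explicit bound on the mean number of vehicles and justifies the absolute values in the weights. An example with one intersection shows that the drift hypothesis cannot be replaced by membership in the capacity region, or by the existence of a strongly stable policy.

\medskip
\noindent\textbf{Keywords}: Backpressure, max weight, Lyapunov drift, finite storage, intersection control
\end{abstract}

\section{Introduction}

Backpressure scheduling goes back to Tassiulas and Ephremides \cite{TE}. Wongpiromsarn et al.\ \cite{Wong} and Varaiya \cite{Var} brought it to traffic signals, with stability guarantees for networks of unbounded point queues; see \cite{Review} for a recent survey. Finite storage changes the picture, as Gregoire et al.\ \cite{Greg} showed: a full road blocks the movements that feed it, and green time can be wasted.

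Li and Jabari \cite{LJ} model roads by conservation laws and weight each vehicle by its position. To prove their policy, PWBP, stable, they differentiate a functional of the density curves, separate boundary from interior terms, bound the interior terms, and regroup the rest by movement until signed weights appear. They then pass to the absolute values that PWBP uses by means of an upper bound. This last step needs a further argument, since a maximizer of an upper bound need not maximize the original objective. Later analyses also use Lyapunov terms tailored to the road weights \cite{Transit,ZT}.

Two earlier ideas are used here. The first is that a bounded error in max-weight weights costs only an additive constant in the drift. This is Neely's $C$-additive approximation principle \cite{Neely}; see also \cite[Lemma~4]{NeelyU}. The second is that only source queues can grow when storage is finite, which is noted in \cite{LJ}. The closest recent work is that of Zhu and Tan \cite{ZT}. They combine bounded road states, a bounded decision loss, and a drift criterion in the source queues to analyze a composite controller with maximum red times. They still require a matched Lyapunov term for each road state.

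This paper shows that no such matching is needed for \cite[Theorem~3.1]{LJ}. Up to bounded errors, both the PWBP objective and the controllable part of the drift reduce to the same quantity, the queue-weighted discharge of the sources. The theorem then follows from one comparison and one integration. The road part of the functional is never differentiated explicitly, and no result from \cite{LJ} or elsewhere is invoked in the proof.

One point in the statement needs care. Li and Jabari assume that the arrival rates lie in the capacity region, and identify this with the existence of a policy that is stabilizing in the sense of their drift lemma. Their proof uses the drift inequality, and so does ours. The two assumptions are not equivalent: with the capacity region assumption alone, the conclusion is false.

Section~\ref{S:model} gives the model. Section~\ref{S:stab} contains the complete proof. Section~\ref{S:ex} examines the hypothesis through two examples, and Section~\ref{S:conc} concludes.

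\section{Problem formulation}\label{S:model}

The model and the policy are those of \cite{LJ}, in abbreviated notation.

\subsection{Notation}

The network is a finite directed graph. A \emph{movement} $m=(a,b)$ leads from arc $a$ to arc $b$ through a node. The set $\MM$ of movements is the disjoint union of the sets $\MM_n$ of movements at the nodes $n$. Node $n$ has a set $\PX_n$ of allowable phases, each a subset of $\MM_n$, and a network phasing scheme $p=(p_n)$ selects one phase per node.

Vehicles enter through source arcs, which have no predecessors and hold unbounded point queues. Let $\SX\subseteq\MM$ be the set of movements out of source arcs. The others are \emph{road movements}, and their upstream arcs $a$ have finite lengths $l_a$.

\subsection{Stochastic arc dynamics}

A road movement $m=(a,b)$ has a density $\rho_m(x,t)$ and a flux $q_m(x,t)$ for $0\le x\le l_a$. Vehicles are conserved: for $x_1\le x_2$ and $s\le t$,
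\begin{equation}\label{E:cons}
\int_{x_1}^{x_2}\big(\rho_m(x,t)-\rho_m(x,s)\big)\dd x=\int_s^t\big(q_m(x_1,\tau)-q_m(x_2,\tau)\big)\dd\tau .
\end{equation}
No particular relation between flux and density is assumed. We assume only that, with probability one,
\begin{equation}\label{E:bounds}
\text{road densities lie in }[0,\bar\rho],\qquad\text{road and movement fluxes lie in }[0,\bar q],
\end{equation}
for finite constants $\bar\rho$ and $\bar q$. These are the bounds of \cite[Lemma~2]{LJ}, together with the finite source capacities of \cite[Section~2.1]{LJ}.

\subsection{Boundary dynamics and intersection control}

Under scheme $p$, the flux of a movement $m=(a,b)\in\MM_n$ across its node is
\[
f_m(p)=\mathbf 1_{\{m\in p_n\}}\min\{\delta_m,\sigma_b\},
\]
where $\delta_m$ is the local demand and $\sigma_b$ is the local supply. Traffic entering arc $b$ is divided among the movements $m'$ out of $b$ in fractions $\pi_{m'}\ge0$, whose sum is at most one. For $m\in\SX$, the source queue is
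\begin{equation}\label{E:queue}
Q_m(t)=Q_m(0)+A_m(t)-\int_0^t f_m(p(\tau))\dd\tau\ \ge 0,
\end{equation}
where $A_m$ is the cumulative exogenous arrival process. It may have jumps, and $\EE A_m(t)<\infty$. For road movements we put $Q_m=0$.

The \emph{state} consists of the queues, the density curves, and the splits used by the controller. Let $\mu_m(p)\in[0,\bar q]$ be the conditional mean of $f_m(p)$ given the state. As in \cite{LJ}, conditional mean rates are treated as functions of the time, the state, and the scheme applied, and the arrivals are unaffected by the scheme. Also as there, the existence of the controlled process is part of the model.

\subsection{Network capacity region}

Let $\Omega(p)$ be the set of arrival rate vectors that the sources can discharge in the long run when scheme $p$ is held fixed. The capacity region $\boldsymbol\Lambda$ is the convex hull of $\bigcup_p\Omega(p)$. We need it only in Section~\ref{S:ex}.

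\subsection{Position weighted backpressure (PWBP)}

Fix constants $c_m\ge0$. The weight of $m=(a,b)$ is $w_m=|u_m-d_m|$, where
\[
u_m=\begin{cases}c_mQ_m,& m\in\SX,\\[3pt]
c_m\displaystyle\int_0^{l_a}\frac{x}{l_a}\,\rho_m\dd x,& m\notin\SX,\end{cases}
\qquad
d_m=\sum_{m'\text{ out of }b}c_{m'}\pi_{m'}\int_0^{l_b}\frac{l_b-x}{l_b}\,\rho_{m'}\dd x .
\]
At each time, PWBP chooses at each node a phase
\begin{equation}\label{E:PWBP}
\hat p_n\in\operatorname*{arg\,max}_{p_n\in\PX_n}\ \sum_{m\in\MM_n}w_m\,\mu_m(p_n).
\end{equation}
Ties may be broken by any rule based on the state and on independent randomness.

\section{Network stability}\label{S:stab}

\subsection{Lyapunov functional and stability}

The number of vehicles in the network is
\[
N(t)=\sum_{m\in\SX}Q_m(t)+\sum_{m=(a,b)\notin\SX}\int_0^{l_a}\rho_m(x,t)\dd x .
\]
The network is \emph{strongly stable} if $\limsup_{T\to\infty}T^{-1}\int_0^T\EE N(t)\dd t<\infty$. The functional of \cite{LJ} is $V=U+W$, where
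\[
U=\frac12\sum_{m\in\SX}c_mQ_m^2,\qquad
W=\frac12\sum_{m=(a,b)\notin\SX}c_m\int_0^{l_a}\!\!\int_0^{l_a}k_a(x,y)\rho_m(x,t)\rho_m(y,t)\dd y\dd x,
\]
and $k_a(x,y)=|l_a-x-y|/l_a\in[0,1]$.

Write $\DD_pF$ for the \emph{drift} of a functional $F$: its conditional mean rate of change, given the state, when $p$ is applied. By \eqref{E:queue} and the chain rule,
\begin{equation}\label{E:DU}
\DD_pU=H-R(p),\qquad R(p)=\sum_{m\in\SX}c_mQ_m\,\mu_m(p),
\end{equation}
where $H\ge0$ is the conditional mean rate at which arrivals increase $U$.\footnote{Pathwise, $\mathrm d(Q_m^2/2)=\big(Q_m(t-)+\frac12\Delta A_m\big)\dd A_m-Q_mf_m\dd t$, where $\Delta A_m$ is the jump of $A_m$ at $t$. Thus $H$ is the conditional mean rate of $\sum_{m\in\SX}c_m\big(Q_m(t-)+\frac12\Delta A_m\big)\dd A_m$.} All that matters about $H$ is that it does not depend on $p$. The integrated form of \eqref{E:DU}, along a policy $p(\cdot)$, is
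\begin{equation}\label{E:balance}
\EE U(T)+\EE\int_0^TR(p(t))\dd t=\EE U(0)+\EE\int_0^TH\dd t .
\end{equation}

A policy $p^*$ is stabilizing in the sense of \cite[Lemma~1]{LJ} if there are constants $0<K,\epsilon<\infty$ such that
\begin{equation}\label{E:hyp}
\DD_{p^*}V\le K-\epsilon N\qquad\text{at every time and every possible state.}
\end{equation}
In \cite{LJ} the terms of $N$ carry expectation signs, although the inequality is imposed state by state. We read them at the given state. The proof below is unchanged if $N$ in \eqref{E:hyp} is replaced by its mean along the PWBP process.

\subsection{Stability of PWBP}

Put
\[
B=\bar\rho\,\max_m c_m\,\max_a l_a,\qquad \Gamma=|\MM|\,B\,\bar q .
\]
The next lemma says that the roads matter only up to constants.

\begin{lemma}\label{L:bounded}
Assume \eqref{E:bounds}. At every state and for every scheme $p$,
\[
\text{\rm(i)}\quad\Big|\sum_{m\in\MM}w_m\mu_m(p)-R(p)\Big|\le\Gamma,
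\qquad\qquad
\text{\rm(ii)}\quad|\DD_pW|\le2\Gamma .
\]
\end{lemma}

\begin{proof}
(i) We have $d_m\in[0,B]$ for all $m$, and $u_m\in[0,B]$ for road movements. Hence $|w_m-c_mQ_m|\le B$ for every $m$. Multiply by $\mu_m(p)\le\bar q$ and sum.

(ii) Fix a road movement $m=(a,b)$ and times $s<t$, and put $g=\rho_m(\cdot,t)-\rho_m(\cdot,s)$. By \eqref{E:cons}, the integral of $g$ over any interval is at most $\bar q(t-s)$ in absolute value. Each set $\{y:k_a(x,y)>z\}$ consists of at most two intervals, so
\[
\Big|\int_0^{l_a}k_a(x,y)g(y)\dd y\Big|=\Big|\int_0^1\int_{\{y:\,k_a(x,y)>z\}}g(y)\dd y\dd z\Big|\le2\bar q(t-s).
\]
Since $k_a$ is symmetric, the contribution of $m$ to $W(t)-W(s)$ equals
\[
\frac{c_m}2\int_0^{l_a}\big(\rho_m(x,t)+\rho_m(x,s)\big)\int_0^{l_a}k_a(x,y)g(y)\dd y\dd x ,
\]
which is at most $2B\bar q(t-s)$ in absolute value. Thus $W$ is $2\Gamma$-Lipschitz in time along every path, and (ii) follows.
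\end{proof}

\begin{theorem}[Stability of PWBP; Li and Jabari]\label{T:main}
Assume \eqref{E:bounds} and $\EE V(0)<\infty$, and suppose that some policy $p^*$ satisfies \eqref{E:hyp}. Then the network is strongly stable under PWBP. More precisely, for all $T>0$,
\begin{equation}\label{E:result}
\frac1T\int_0^T\EE N(t)\dd t\le\frac{K+4\Gamma}{\epsilon}+\frac{\EE U(0)}{\epsilon T}.
\end{equation}
\end{theorem}

\begin{proof}
Fix a time and a state, and let $\hat p$ and $p^*$ be the schemes that the two policies choose there. (If $p^*$ randomizes, take an outcome of least drift.) Summing \eqref{E:PWBP} over the nodes gives $\sum_mw_m\mu_m(p^*)\le\sum_mw_m\mu_m(\hat p)$. By Lemma~\ref{L:bounded}(i), therefore, $R(p^*)\le R(\hat p)+2\Gamma$. Now \eqref{E:DU}, \eqref{E:hyp} and Lemma~\ref{L:bounded}(ii) give
\begin{equation}\label{E:key}
H-R(\hat p)\ \le\ \DD_{p^*}U+2\Gamma\ =\ \DD_{p^*}V-\DD_{p^*}W+2\Gamma\ \le\ K+4\Gamma-\epsilon N .
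\end{equation}

Integrate \eqref{E:key} along the PWBP process and take expectations. On $[0,T]$ we have $R(\hat p)\le\bar q\sum_{m\in\SX}c_m\big(Q_m(0)+A_m(T)\big)$, which has finite mean. By \eqref{E:key}, $H$ is then integrable as well, so all terms of \eqref{E:balance} are finite. We obtain
\[
\EE U(T)-\EE U(0)\le(K+4\Gamma)T-\epsilon\int_0^T\EE N(t)\dd t .
\]
Since $U(T)\ge0$, this proves \eqref{E:result}.
\end{proof}

\begin{remark}\label{R:general}
The proof uses \eqref{E:hyp} only at states that PWBP visits. It uses the weights only through $|w_m-c_mQ_m|\le B$. The theorem therefore also holds for the weights $u_m-d_m$ and $\max\{u_m-d_m,0\}$, and even for the weights $c_mQ_m$, which ignore the roads. Since \eqref{E:key} is preserved by averaging, time-sharing among tied phases is covered too.
\end{remark}

\section{Examples}\label{S:ex}

This section concerns the hypothesis of Theorem~\ref{T:main} and is not needed for its proof. In both examples, two one-way streets cross at one intersection, phase $i$ serves street $i$ alone, and $c_m=1$ for all $m$. Each street ends in an exit arc with supply $1$ and no outgoing movement. There is no startup lost time.

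\subsection{An intersection where the drift hypothesis holds}

Let the two source queues sit at the stop lines and discharge at rate $1$ when green and nonempty. Let the arrivals be Poisson with rates $\lambda_1,\lambda_2$, where $\lambda=\lambda_1+\lambda_2<1$. Then $W=0$ and $H=\lambda_1Q_1+\lambda_2Q_2+\lambda/2$. Serving the longer queue gives
\[
\DD_{p^*}V\le\frac\lambda2-(1-\lambda)\max\{Q_1,Q_2\}\le\frac12-\frac{1-\lambda}2\,N ,
\]
so \eqref{E:hyp} holds.

\subsection{An intersection where the capacity region does not suffice}

Now place an approach road between each source and the intersection, with lengths $l_1=40$ and $l_2=1$. Both roads follow the kinematic wave model with flux $\min\{\rho,2-\rho\}$, demand $\min\{\rho,1\}$, and supply $\min\{1,2-\rho\}$. The sources are always green. A source has demand $1$ when nonempty, and demand equal to its arrival rate when empty. Arrivals are deterministic, at rate $1/4$ on each street. Initially the sources are empty and both roads have uniform density $1/4$.

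\begin{proposition}\label{P:counter}
In this network, \eqref{E:bounds} holds, the arrival rates lie in the interior of $\boldsymbol\Lambda$, and a fixed-time policy keeps both source queues empty. Under PWBP, however, $Q_2(t)\ge t/4-2$ for all $t\ge0$.
\end{proposition}

\begin{proof}
The bounds hold with $\bar\rho=2$ and $\bar q=1$. Holding phase $i$ supports any rate in $[0,1]$ on street $i$ together with rate $0$ on the other street. So $\boldsymbol\Lambda$ contains the triangle $\{\lambda_1,\lambda_2\ge0,\ \lambda_1+\lambda_2\le1\}$, which has $(1/4,1/4)$ in its interior.

\emph{Fixed timing.} Switch phases after each unit of time, and consider a road at uniform density $1/4$ when its red begins. A jam of density $2$ grows upstream at speed $(1/4)/(2-1/4)=1/7$. When green begins, a discharge wave moves upstream at speed $1$ and leaves density $1$ behind it. It reaches the tail of the jam after time $1/6$, at distance $1/6$ from the stop line. The resulting front between densities $1/4$ and $1$ moves downstream at speed $1$. Hence the road is back at uniform density $1/4$ after $1/3$ of a unit of green. The disturbance never reaches the entrance, so both sources stay empty.

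\emph{PWBP.} In every state, the objective \eqref{E:PWBP} of phase $2$ is at most
\[
\bar q\int_0^1 2x\dd x=1 .
\]
While road $1$ has uniform density $1/4$, the objective of phase $1$ is
\[
\frac14\int_0^{40}\frac{x}{40}\cdot\frac14\dd x=\frac54 .
\]
Phase $1$ is thus the unique maximizer, and serving it keeps road $1$ at uniform density $1/4$. So PWBP holds phase $1$ forever. Road $2$ never discharges and stores at most $2$ vehicles, which gives $Q_2(t)\ge t/4-2$.
\end{proof}

Along the fixed-time trajectory, $H=R=0$ and $N$ is bounded. By Lemma~\ref{L:bounded}(ii), that trajectory satisfies the inequality in \eqref{E:hyp} for suitable $K$ and $\epsilon$. Consequently, the hypothesis of Theorem~\ref{T:main} cannot be weakened to any of the following:
\begin{itemize}
\item the arrival rates lie in the interior of $\boldsymbol\Lambda$;
\item some policy is strongly stable;
\item some policy satisfies the drift inequality along its own trajectory.
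\end{itemize}
What fails is \eqref{E:hyp} at the states PWBP reaches. Once road $2$ is jammed up to its entrance, no phase discharges its source, however long that queue is.

The example exploits the advantage that unnormalized weights give to long roads. That effect is known, and it is the reason for the length normalization in \cite{ZT}.

\section{Conclusion and outlook}\label{S:conc}

The stability theorem for PWBP is a statement about the source queues. With bounded densities and fluxes, the roads perturb the objective and the drift by constants, and a policy satisfying the drift inequality at every state passes that property on to PWBP.

The hypothesis is restrictive in networks where spillback can block a source. The theorem also does not distinguish position weights from other bounded road weights, so it does not explain the gains observed in the simulations of \cite{LJ}. A natural next question is which conditions on road lengths and on the constants $c_m$ make PWBP stable throughout the interior of the capacity region.

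\end{document}
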